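# The Round Complexity of Distributed Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:**

When candidate variables are stored on different machines, forward regression spends $k$ rounds of communication on a model with $k$ variables. Known procedures with fewer rounds lose a factor that depends on the condition number. We show that $O(k^{1/3})$ rounds attain the guarantee of forward regression up to any fixed relative error, and that every procedure with sublinear communication needs $\Omega(k^{1/3})$ rounds. More generally, we determine the number of rounds, up to constant factors, as a function of the model size, the smallest eigenvalue, the condition number, and the desired accuracy. The same bounds hold for passes over a stream. The lower bounds are unconditional, and they persist when the variables are allocated to the machines at random.

`Keywords`: variable selection; column subset selection; distributed learning; streaming; suppressor variables

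`JEL Codes`: C52, C55, C61, C63

## 1 Introduction

We consider an analyst who wants a small linear model and has too many candidate variables to keep in one place. The candidates are spread over several machines, or they sit in a file that can only be read from beginning to end. Moving a few variables is cheap. The expensive step is a round, in which the analyst consults all the machines or reads the whole file. Forward regression is slow by this measure, because it needs a new round for each variable. Its accuracy, however, is well understood. If every $2k$ candidates have a correlation matrix with smallest eigenvalue at least $\lambda$, then $k$ steps explain a fraction $1-e^{-\lambda}$ of what the best $k$ variables explain (Das and Kempe, 2011).

The faster procedures of Altschuler et al. (2016) and Khanna et al. (2017) also pay for the largest eigenvalue. Their guarantees deteriorate with the condition number $\kappa$, which can be of order $k$ even when $\lambda$ is a constant. This leaves open whether the loss is necessary, and how many rounds it takes to do as well as forward regression. This paper answers both questions.

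Two opposing effects decide the answer. The first is suppression. Suppose that a test score measures ability but is contaminated by reading speed. A timed reading task is useless alone, yet it becomes useful once the score is in the model, because it cancels the contamination. If the reading task is in turn contaminated by eyesight, then an eye test becomes useful next. Such a chain can be discovered only link by link. The second effect limits the harm that a chain can do. A variable that is useful now, but was not a moment ago, owes its usefulness to the latest change in the residual. That change is small unless the fit has just improved. Each slow round must therefore be blamed on a fresh group of variables with large coefficients, and a well-conditioned model has few such groups.

Our procedure exploits the second effect. It keeps a growing pool of variables, fits a penalized regression on the pool, and raises the sampling probability of each variable that the fit misses. Our lower bound exploits the first effect by hiding one chain of suppressors among many decoys.

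We obtain three results. First, let $\omega=\alpha/(1-\alpha)$. A fraction $\alpha$ of the fit of a benchmark model can be attained in $O(1+\rho)$ rounds, where

$$
\rho \overset{\rm def}{=} \min\Big\{k,\ \big(\omega k/\lambda\big)^{1/3},\ \big(\omega\kappa\big)^{1/2}\Big\}. \tag{1}
$$

For $\alpha=1-\varepsilon$, the previous bounds were $O(k/(\lambda\varepsilon))$ and $O(\kappa/\varepsilon)$. We reduce the former to its cube root and the latter to its square root. Second, a staged version selects at most $k$ variables and nearly attains the fraction $1-e^{-\lambda}$ in $O(k^{1/3})$ rounds. Third, both round counts are optimal. The lower bound concerns least squares itself and allows arbitrary messages and unlimited computation.

Several tools come from earlier work. The sampling and reweighting follow Clarkson (1995) and the distributed version of Assadi et al. (2019), whose number of rounds grows with the dimension. Repeated screening is familiar from Fan and Lv (2008) and from working-set methods (Johnson and Guestrin, 2015). We reduce the final model by Maurey's sampling argument (Pisier, 1981). The exponent $1/3$ corresponds to the $\varepsilon^{-2/3}$ rate of Carmon et al. (2021) for minimizing a maximum of convex losses in an oracle model; our convergence proof is different and uses no momentum. Chains are standard in lower bounds for convex optimization (Nesterov, 2004; Arjevani and Shamir, 2015). We combine one with the pointer-chasing argument of Nisan and Wigderson (1993).

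Section 2 sets up the model and a penalized value for sets of variables. Section 3 presents the selection procedure, and Section 4 gives the matching lower bounds. Section 5 compares the guarantees with those of other methods. Section 6 concludes. All proofs are collected in the Supplementary Appendix.

## 2 Valuation of Candidate Sets

We begin with the notation. The candidates are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, indexed by $[n]=\{1,\dots,n\}$. The response $Y$ is a $d\times\ell$ matrix. Ordinary regression has $\ell=1$, and general $\ell$ gives the generalized column subset selection problem of Altschuler et al. (2016). All norms are Euclidean or Frobenius. For $S\subseteq[n]$, let $\Pi_S$ be the orthogonal projection onto the span of the variables in $S$. The explained sum of squares is

$$
v(S)\overset{\rm def}{=}\|\Pi_SY\|^2 .
$$

### 2.1 *Benchmarks and Rounds*

Let $0<\lambda\le1$ and $\kappa\ge1/\lambda$. A *$(k,\lambda,\kappa)$-benchmark* is a set $O$ of at most $k$ variables whose Gram matrix has all its eigenvalues in $[\lambda,\kappa\lambda]$. The upper limit is automatic when $\kappa\ge k/\lambda$. The definition places no condition on the other candidates. A selected set $\hat S$ *attains the fraction $\alpha$* if $v(\hat S)\ge\alpha v(O)$ for every benchmark $O$.

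In the *distributed model*, each variable is held by one machine, and every machine knows $Y$. In a round, the machines simultaneously post messages on a board that all can read. The selected set is determined by the final board and shared random bits. The communication is the total length of the board.

In the *streaming model*, $Y$ is known in advance, and a round is one pass over the variables in a fixed, arbitrary order. The relevant cost is then the memory.

We count rounds, communication, and memory, and we assume that local calculations are exact. Our procedure solves one convex program per round, which is a quadratic program when $\ell=1$.

### 2.2 *A Penalized Value*

Fix the number $m$ of variables that may be selected. For coefficients $\beta_i\in\mathbb R^\ell$, write $\sigma=\sum_i\|\beta_i\|$. The *penalized value* of $S$ is

$$
u(S)\overset{\rm def}{=}\|Y\|^2-\min_{\beta}\Big\{\Big\|Y-\sum_{i\in S}x_i\beta_i^{\top}\Big\|^2+\frac{\sigma^2}{m}\Big\}. \tag{2}
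$$

The next lemma says that a benchmark keeps much of its value under the penalty, and that any penalized value can be realized by $m$ variables.

**Lemma 1.** *(i) Every benchmark satisfies $u(O)\ge\frac{\lambda m}{\lambda m+k}\,v(O)$. (ii) From a minimizer in (2), one can compute a set $\hat S\subseteq S$ with $|\hat S|\le m$ and $v(\hat S)\ge u(S)$.*

*Proof*: See Supplementary Appendix SA-1.

Problem (2) is a projection in the space $\mathbb R^{d\times\ell}\times\mathbb R$. Put $y=(Y,0)$ and

$$
z_i(\beta)=\Big(x_i\beta^\top,\ \frac{\|\beta\|}{\sqrt m}\Big),\qquad
\mathcal C_S=\Big\{\Big(\sum_{i\in S}x_i\beta_i^\top,\ \frac{s}{\sqrt m}\Big):\ s\ge\sum_{i\in S}\|\beta_i\|\Big\}.
$$

The set $\mathcal C_S$ is a convex cone. It is closed because its last coordinate bounds the coefficients. Let $p_S$ be the projection of $y$ onto $\mathcal C_S$, and let $r_S=y-p_S$. The optimality conditions for projection onto a cone give

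$$
\langle r_S,p_S\rangle=0,\qquad \langle r_S,c\rangle\le0\ \ \text{for } c\in\mathcal C_S,\qquad u(S)=\|y\|^2-\|r_S\|^2=\|p_S\|^2. \tag{3}
$$

For a minimizer $\beta$ in (2), we have

$$
p_S=\sum_{i\in S}z_i(\beta_i),\qquad \|z_i(\beta_i)\|^2\le2\|\beta_i\|^2,\qquad \sigma^2\le m\,u(S). \tag{4}
$$

If $S\subseteq T$, then $\langle r_T,p_T-p_S\rangle\ge0$ by (3). Expanding the squared norm of $r_S=r_T+(p_T-p_S)$ yields

$$
\|r_T-r_S\|^2\le u(T)-u(S). \tag{5}
$$

Thus the residual cannot move far unless the value increases.

### 2.3 *Missed Variables*

The *score* of variable $i$ against $S$ is

$$
h_i(S)\overset{\rm def}{=}\max_{\|\beta\|=1}\langle z_i(\beta),r_S\rangle=\|E^\top x_i\|-\sigma/m ,
$$

where $E$ is the residual matrix of the minimizer in (2). Fix a tolerance $\varepsilon\in(0,1)$, and let $\eta=\varepsilon/(4\sqrt m)$. We say that $S$ *misses* $i$ if

$$
h_i(S)>\eta\sqrt{u(S)} .
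$$

By (3), a set never misses one of its own members.

A set may miss almost every candidate, but a random set cannot do so on average. The loss that $S$ suffers from the absence of $i$ equals the gain that $i$ brings inside $S\cup\{i\}$, and few members of one set can have large gains. Independent sampling converts the count of gains into a count of losses. This is the argument of the sampling lemma of Gärtner and Welzl (2001); Hu (2020, Theorem 3) gives the corresponding identity for expected marginal gains and losses.

**Lemma 2.** *Let $\Delta=10m/\varepsilon$.*

*(i) For every $T$, at most $\Delta$ members $i\in T$ are missed by $T\setminus\{i\}$.*

*(ii) Let $P$ be fixed, and let $Q$ contain each $i\notin P$ independently with probability $q_i$. Then*

$$
\sum_{i\notin P}q_i\Pr[\,P\cup Q\text{ misses }i\,]\le\Delta .
$$

*Proof*: See Supplementary Appendix SA-2.

## 3 Selection in Few Rounds

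This section describes the procedure and bounds its cost. An integer $L\ge1$ controls the balance between rounds and communication.

### 3.1 *Repeated Screening*

> **Algorithm 1: Repeated screening with parameters $m,\varepsilon,L,R$**
>
> 1. Set $g=n^{1/(L+1)}$, $P_0=\emptyset$, and $c_i=0$ for all $i$.
> 2. For $t=1,\dots,R$:
>    - Post each variable $i\notin P_{t-1}$ independently with probability $g^{c_i-L}$.
>    - Let $P_t$ be the set of all variables posted so far, and solve (2) on $P_t$.
>    - Add one to $c_i$ for every $i$ that $P_t$ misses.
> 3. Apply Lemma 1(ii) to $P_R$, and return $\hat S$.

A variable that has been missed $L$ times is posted with certainty in the next round. Hence no variable is missed more than $L$ times.

Each iteration takes one round, whatever the allocation of the variables. In the distributed model, a machine updates its own counters from the board. In the streaming model, we store the pool and the round in which each member joined it. The counter of an arriving variable can be recomputed from these data.

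**Theorem 1.** *The expected number of variables posted by Algorithm 1 is at most $10mR^2n^{1/(L+1)}/\varepsilon$.*

*Proof*: See Supplementary Appendix SA-3.

The dependence on $n$ is $\sqrt n$ for $L=1$. It is an arbitrarily small power for a larger constant $L$.

### 3.2 *The Number of Rounds*

The next theorem holds for every outcome of the sampling.

**Theorem 2.** *Let $\psi=(1-\varepsilon)/\varepsilon$ and $B=\min\{m,k/\lambda\}$. If*

$$
R>L+\min\big\{Lk,\ 6L(\psi B)^{1/3},\ 8L^{3/2}(\psi\kappa)^{1/2}\big\}, \tag{6}
$$

*then $u(P_R)\ge(1-\varepsilon)u(O)$ for every $(k,\lambda,\kappa)$-benchmark $O$.*

*Proof*: See Supplementary Appendix SA-4.

The case $L=1$ shows where the exponents come from. Let $G_t$ be the relative gap to the benchmark after round $t$. Let $A_t$ be the relative size of the part of the benchmark fit that is missed in that round. The missed variables were not missed one round earlier, so (5) bounds $G_t^2$ by a multiple of $A_t^2(G_{t-1}-G_t)$. Roughly, then, $1/G_t$ grows by $A_t^{-2}$ per round. The missed parts are disjoint, so $\sum A_t=O(\sqrt B)$ and $\sum A_t^2\le\kappa$. Consequently, $\sum A_t^{-2}$ is at least of order $R^3/B$ and of order $R^2/\kappa$.

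**Corollary 1.** *Let $\alpha\in(0,1)$ and $m=\lceil 2k/(\lambda(1-\alpha))\rceil$. With suitable $\varepsilon$ and $R$, Algorithm 1 selects at most $m$ variables and always attains the fraction $\alpha$. It takes $O(L^{3/2}(1+\rho))$ rounds and posts $O(L^2m^4n^{1/(L+1)})$ variables in expectation.*

*Proof*: See Supplementary Appendix SA-5.

### 3.3 *Models with at Most $k$ Variables*

With $m=k$, Algorithm 1 attains the fraction $(1-\varepsilon)\lambda/(1+\lambda)$. To reach the guarantee of forward regression, we split the $k$ selections into a few stages and regress out the selected variables after each stage.

**Corollary 2.** *Suppose that every set of at most $2k$ candidates has a Gram matrix with smallest eigenvalue at least $\lambda$. For any integer $J$ with $4\le J\le k$, one can select at most $k$ variables with*

$$
v(\hat S)\ge\Big(1-\frac3J\Big)\big(1-e^{-\lambda}\big)\max_{|O|\le k}v(O)
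$$

*in $O(JLk^{1/3})$ rounds, posting $O(L^2k^3n^{1/(L+1)})$ variables in expectation.*

*Proof*: See Supplementary Appendix SA-6.

## 4 Chains of Suppressors

We now show that (1) cannot be improved. Throughout this section,

$$
\lambda\le\tfrac14,\qquad \kappa\ge6/\lambda,\qquad m\ge k,\qquad 1\le R\le\rho/224 . \tag{7}
$$

The first two conditions differ from those in Section 2.1 only by constant factors. All our instances have a single response.

### 4.1 *The Data and the Benchmark*

Set

$$
N=2R+1,\qquad b=\Big\lfloor\min\Big\{\frac{k}{N+1},\frac{\kappa\lambda}{6}\Big\}\Big\rfloor,\qquad \tau=\frac{4\lambda(N+1)}{b},\qquad w=\Big\lfloor\frac nk\Big\rfloor .
$$

An instance is specified by a starting point $a_1\in[w]$ and permutations $\pi_1,\dots,\pi_{N-1}$ of $[w]$. They determine the path $a_{t+1}=\pi_t(a_t)$. Take coordinate vectors $e_0$ and $e_{t,a}$ for $t\in[N]$ and $a\in[w]$. For a number $\mu$ chosen below, define the *links*

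$$
\phi_0=\mu e_0-e_{1,a_1},\qquad \phi_{t,a}=e_{t,a}-e_{t+1,\pi_t(a)}\quad(t<N),\qquad \phi_{N,a}=e_{N,a}.
$$

Each link $\phi$ gives $b$ raw variables of the form $\phi+2\sqrt\lambda\,f$. Here $f$ is a further coordinate vector, which we call a *tag*. The index of such a variable records its layer $t$, its position $a$, and its copy number $j\in[b]$. The *chain* $O$ consists of the $(N+1)b$ variables that come from $\phi_0,\phi_{1,a_1},\dots,\phi_{N,a_N}$. We use one of two designs.

- **Design I, for $\alpha\le7/8$.** All variables have different tags, $\mu^2=\tau$, and the response is $e_0$.
- **Design II, for $\alpha>7/8$.** The tag $f_{t,j}$ depends only on the layer $t\in\{0,\dots,N\}$ and the copy number $j$. We take $\mu^2=1/N$, and the response is $\mu e_0+\frac{2\sqrt\lambda}{b}\sum_{t,j}f_{t,j}$.

We add unused coordinate vectors as variables until there are $n$ candidates. Finally, we apply a fixed linear map that reduces the dimension, and we rescale the variables to unit length. The reduction ensures that even dense vectors, such as gradients, have few entries. In both designs the response is independent of $a_1$ and of the permutations.

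**Lemma 3.** *The map can be chosen, with $d=O(\alpha^{-2}m\log n)$, so that the following statements hold for every instance.*

*(i) The chain $O$ is a $(k,\lambda,\kappa)$-benchmark.*

*(ii) If $|S|\le m$ and $v(S)\ge\alpha v(O)$, then $S$ contains a variable from the last link $\phi_{N,a_N}$.*

*(iii) In Design I, every set of at most $2m$ candidates has a Gram matrix with smallest eigenvalue at least $\lambda$.*

*Proof*: See Supplementary Appendix SA-7.

### 4.2 *Following the Chain*

By Lemma 3, a successful procedure produces a list of at most $m$ positions that contains $a_N$. This is difficult when consecutive permutations belong to different parties. The next lemma adapts the argument of Nisan and Wigderson (1993) to permutations.

**Lemma 4.** *Fix $a_1$, and let $\pi_1,\dots,\pi_{N-1}$ be independent uniform permutations of $[w]$. Alice holds the odd-numbered permutations and Bob holds the others. They send $N-1$ messages alternately by a deterministic protocol, with Bob speaking first. Suppose that the transcript takes at most $2^C$ values and determines a list of at most $m$ positions. Then the list contains $a_N$ with probability at most*

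$$
\frac mw+N\sqrt{\frac{C+N\log_2w}{w}} .
$$

*Proof*: See Supplementary Appendix SA-8.

**Theorem 3.** *Assume (7), and let $n\ge Km^5$ for a sufficiently large absolute constant $K$. Suppose that an $R$-round procedure selects at most $m$ variables and, on every instance above, attains the fraction $\alpha$ with probability at least $2/3$.*

*(i) If it works for every allocation to two machines, its worst-case communication is at least $n/(16k^3)$ bits.*

*(ii) If it works for every order of the stream, its worst-case memory is at least $n/(16k^4)$ bits.*

*Proof*: See Supplementary Appendix SA-9.

Each variable in these instances is determined by its index and one element of $[w]$. The theorem therefore remains true if posting a variable exactly is charged only $2\lceil\log_2n\rceil$ bits. Also, by Markov's inequality, the expected costs in Section 3 become worst-case costs at the price of a factor of three and a failure probability of $1/3$. The upper and lower bounds thus apply to the same class of procedures.

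For constant $L$, Corollary 1 is consequently optimal up to constant factors. To see that Corollary 2 has the right exponent, take $m=k$, $\kappa=6k/\lambda$, and $\alpha=c\lambda$ for a constant $c\in(0,1]$. Then $\rho=\Omega(k^{1/3})$, and Lemma 3(iii) supplies the eigenvalue assumption of that corollary. Hence $\Omega(k^{1/3})$ rounds are needed to attain even a constant multiple of the guarantee of forward regression.

### 4.3 *Random Allocation*

Altschuler et al. (2016) and Khanna et al. (2017) allocate the variables at random. With enough machines, this does not reduce the order of the number of rounds.

**Theorem 4.** *Assume (7), and let $n$ be sufficiently large in terms of $k$ and $m$. Assign each variable independently and uniformly to one of $M\ge3k^2$ machines. Suppose that an $R$-round procedure selects at most $m$ variables and, on every instance above, attains the fraction $\alpha$ with probability at least $2/3$. Then its worst-case communication is at least $2^{-3k-10}k^{-3}n$ bits.*

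*Proof*: See Supplementary Appendix SA-10.

This bound is linear in $n$, but its constant is exponentially small in $k$. It applies to procedures whose number of rounds depends only on $(k,\lambda,\kappa,\alpha)$ and whose communication is $o(n)$.

## 5 Comparison with Other Selection Methods

Table 1 lists proven guarantees, with $L$ held constant. In the first three rows, $\lambda$ is the smallest $2k$-sparse eigenvalue. In the other rows, $\lambda$ and $\kappa$ refer to the benchmark alone. The quantity $\nu$ is the subadditivity ratio of Khanna et al. (2017), which they bound below by an inverse sparse condition number.

**Table 1: Guarantees and rounds**

| Method | Variables selected | Fraction attained | Rounds |
|---|---|---|---|
| Forward regression (Das and Kempe, 2011) | $k$ | $1-e^{-\lambda}$ | $k$ |
| Distributed greedy (Khanna et al., 2017) | $k$ | $\frac\nu2(1-e^{-\lambda})$ | $O(1)$ |
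| **Corollary 2** | $k$ | $(1-\varepsilon)(1-e^{-\lambda})$ | $O(k^{1/3}/\varepsilon)$ |
| Greedy (Altschuler et al., 2016) | $O(\frac{k}{\lambda\varepsilon})$ | $1-\varepsilon$ | $O(\frac{k}{\lambda\varepsilon})$ |
| Distributed greedy (same paper) | $O(\frac k\lambda)$ | $\Omega(1/\kappa)$ | $O(1)$ |
| Repeated distributed greedy (same paper) | $O(\frac{\kappa k}{\lambda\varepsilon})$ | $1-\varepsilon$ | $O(\kappa/\varepsilon)$ |
| **Corollary 1** | $O(\frac{k}{\lambda\varepsilon})$ | $1-\varepsilon$ | $O(\min\{k,(\frac{k}{\lambda\varepsilon})^{1/3},(\frac\kappa\varepsilon)^{1/2}\})$ |

The lower bounds explain the losses in the earlier distributed methods. When $k$ is large, the last term of (1) is the smallest, and $R$ rounds cannot guarantee more than a fraction $O(R^2/\kappa)$. The factor $1/\kappa$ of Altschuler et al. is therefore optimal for a constant number of rounds. Likewise, no constant-round guarantee can depend on $\lambda$ alone, so the factor $\nu$ cannot simply be dropped.

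Two related results use other models. Qian and Singer (2019) take $O(\log n)$ rounds of parallel value queries, with a guarantee that also deteriorates with the sparse condition number. Elenberg et al. (2017) give a one-pass algorithm for weakly submodular functions in random order, and an impossibility result for one pass in adversarial order. Their hard function is an abstract set function. Theorem 3 applies to regression itself and to many passes.

## 6 Conclusions

With sublinear communication, the number of rounds needed for variable selection is given by (1), up to constant factors. In particular, the accuracy of forward regression costs $\Theta(k^{1/3})$ rounds. Chains of suppressors make this many rounds necessary. The stability of the residual in (5) makes them sufficient.

Three questions remain. First, Theorem 4 is informative only when $n$ is exponentially large in $k$, whereas Theorem 3 needs only polynomial $n$. A polynomial version for random allocation would have to handle many machines that share copies of each link. Second, our streaming lower bound uses an adversarial order, and a random order may permit fewer passes. Third, our upper bounds cover the case in which $Y$ is the matrix of candidates itself, but our hard instances use a separate response. That special case may be easier.

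---

# Supplementary Appendix

### SA-1. Proof of Lemma 1

**Part (i).** Let $\beta$ be the least-squares coefficients on $O$. Then

$$
v(O)=\Big\|\sum_{i\in O}x_i\beta_i^\top\Big\|^2\ge\lambda\sum_{i\in O}\|\beta_i\|^2\ge\lambda\sigma^2/k .
$$

Substituting $s\beta$ in (2), with $s\ge0$, gives

$$
u(O)\ge\Big[2s-s^2\Big(1+\frac{k}{\lambda m}\Big)\Big]v(O).
$$

Take $s=\lambda m/(\lambda m+k)$.

**Part (ii).** Let $\beta$ minimize (2), and put $F=\sum_i x_i\beta_i^\top$. If $\sigma=0$, take $\hat S=\emptyset$. Otherwise, let the random matrix $Z$ equal $\sigma x_i\beta_i^\top/\|\beta_i\|$ with probability $\|\beta_i\|/\sigma$. Then $\mathbb EZ=F$ and $\|Z\|=\sigma$. The average $\bar Z$ of $m$ independent copies satisfies

$$
\mathbb E\|Y-\bar Z\|^2\le\|Y-F\|^2+\sigma^2/m=\|Y\|^2-u(S).
$$

Given some of the copies, the conditional expectation is an explicit squared bias plus a variance. We can therefore fix the copies one at a time without increasing it. Let $\hat S$ contain the resulting indices. The columns of $\bar Z$ lie in the span of these variables, so $v(\hat S)\ge u(S)$. ∎

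### SA-2. Proof of Lemma 2

**Part (i).** Let $\beta$ minimize (2) on $T$. Suppose that $S=T\setminus\{i\}$ misses $i$, and write $h=h_i(S)>0$ and $D=u(T)-u(S)$.

Let $z$ be the vector $z_i(\cdot)$ that attains the score $h$. Then $\|z\|^2\le2$ and $p_S+\frac h2z\in\mathcal C_T$, so

$$
D\ge\|r_S\|^2-\Big\|r_S-\frac h2z\Big\|^2\ge\frac{h^2}{2}>\frac{\eta^2}{2}\big(u(T)-D\big).
$$

Since $\eta\le1$, it follows that $D>\eta^2u(T)/3$.

On the other hand, $p_T-z_i(\beta_i)\in\mathcal C_S$ and $\langle r_T,z_i(\beta_i)\rangle\le0$. Hence

$$
D\le\|r_T+z_i(\beta_i)\|^2-\|r_T\|^2\le2\|\beta_i\|^2 .
$$

Together with (4), these inequalities give $\|\beta_i\|>\eta\sigma/\sqrt{6m}$. As $\sum_i\|\beta_i\|=\sigma$, the number of such indices is at most $\sqrt{6m}/\eta=4\sqrt6\,m/\varepsilon\le\Delta$.

**Part (ii).** For $i\notin P$, let $\mathcal M_i$ be the event that $(P\cup Q)\setminus\{i\}$ misses $i$. This event is independent of whether $i\in Q$. It occurs whenever $P\cup Q$ misses $i$, because a missed variable is not a member. By part (i),

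$$
\sum_{i\notin P}q_i\Pr[P\cup Q\text{ misses }i]\le\sum_{i\notin P}q_i\Pr[\mathcal M_i]=\mathbb E\,\big|\{i\in Q:\mathcal M_i\text{ occurs}\}\big|\le\Delta .\qquad∎
$$

### SA-3. Proof of Theorem 1

Let $W_t=\sum_{i\in[n]}g^{c_i-L}$, evaluated at the start of round $t$. Then $W_1=g$, and the expected number of variables posted in round $t$ is at most $\mathbb EW_t$. Only the missed variables change their weights, each by the factor $g$. Conditioning on the earlier rounds and applying Lemma 2(ii) with $P=P_{t-1}$ gives

$$
\mathbb EW_{t+1}\le\mathbb EW_t+g\Delta .
$$

Thus $\mathbb EW_t\le tg\Delta$, and the expected total is at most $R^2g\Delta$. ∎

### SA-4. Proof of Theorem 2

Write $U=u(O)$, $u_t=u(P_t)$, and $r_t=r_{P_t}$. Suppose that $u_R<(1-\varepsilon)U$. Then $U>0$, and the gaps $G_t=1-u_t/U$ are nonincreasing and lie in $(\varepsilon,1]$. We show that (6) fails. We may assume that $R>L$.

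**Part I: the size of the benchmark.** Let $\beta$ minimize (2) on $O$, and put $F=\sum_{i\in O}x_i\beta_i^\top$. By (3), $U=\|F\|^2+\sigma^2/m$. The eigenvalue assumption gives $\|F\|^2\ge\lambda\sum_i\|\beta_i\|^2\ge\lambda\sigma^2/k$. Hence $\sigma^2\le BU$.

For $V\subseteq O$, let $z(V)=\sum_{i\in V}z_i(\beta_i)$. We have the two estimates

$$
\|z(V)\|\le\sqrt2\sum_{i\in V}\|\beta_i\|,\qquad
\|z(V)\|^2\le\sum_{i\in V}\Big(\kappa\lambda\|\beta_i\|^2+\frac{\sigma\|\beta_i\|}{m}\Big). \tag{A.1}
$$

Both right-hand sides are additive in $V$. At $V=O$, they are at most $\sqrt{2BU}$ and $\kappa U$, respectively.

**Part II: one round.** Fix $t$ with $L<t\le R$. Each $i\in O$ is missed at most $L$ times. There is therefore a smallest $j\in\{0,\dots,L\}$ such that $P_{t-j}$ does not miss $i$. Let $V_{t,j}$ contain the members of $O$ with this value of $j$, and define

$$
A_t=U^{-1/2}\sum_{j=1}^L\|z(V_{t,j})\| .
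$$

Since $r_O=r_t-(p_O-p_{P_t})$ and $\langle r_t,p_{P_t}\rangle=0$,

$$
UG_t=\|r_t\|^2-\|r_O\|^2\le2\langle p_O,r_t\rangle .
$$

We split the inner product as

$$
\langle p_O,r_t\rangle=\sum_{j=0}^L\langle z(V_{t,j}),r_{t-j}\rangle+\sum_{j=1}^L\langle z(V_{t,j}),r_t-r_{t-j}\rangle .
$$

The set $P_{t-j}$ misses no member of $V_{t,j}$, and $u_{t-j}\le U$. The first sum is therefore at most $\eta\sigma\sqrt U\le\varepsilon U/4$. By (5), the second sum is at most

$$
A_t\sqrt U\,\sqrt{u_t-u_{t-L}}=UA_t\sqrt{G_{t-L}-G_t}.
$$

Thus $G_t\le\varepsilon/2+2A_t\sqrt{G_{t-L}-G_t}$. As $G_t>\varepsilon$, we obtain

$$
G_t^2\le16A_t^2\,(G_{t-L}-G_t). \tag{A.2}
$$

**Part III: all rounds.** The sets $V_{t,1},\dots,V_{t,L}$ partition the members of $O$ that are missed in round $t$. By (A.2), $A_t>0$, so some member of $O$ is missed in every round $t>L$. This gives $R-L\le Lk$.

Each member is missed at most $L$ times. Also, $UA_t^2\le L\sum_{j\ge1}\|z(V_{t,j})\|^2$ by the Cauchy-Schwarz inequality. Hence (A.1) gives

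$$
\sum_{t>L}A_t\le L\sqrt{2B},\qquad \sum_{t>L}A_t^2\le L^2\kappa . \tag{A.3}
$$

Call a round $t>L$ *fast* if $G_t<G_{t-L}/2$, and *slow* otherwise. Each residue class modulo $L$ contains at most $\log_2(1/\varepsilon)=\log_2(1+\psi)$ fast rounds. For $x\ge0$, both $1+x^2$ and $1+x^3$ are at most $4^x$. The number of fast rounds is therefore at most $2L\min\{\psi^{1/3},\psi^{1/2}\}$.

In a slow round, (A.2) gives

$$
\frac1{G_t}-\frac1{G_{t-L}}\ge\frac{G_{t-L}-G_t}{2G_t^2}\ge\frac1{32A_t^2}.
$$

The left-hand side is nonnegative in every round. Within a residue class, its sum telescopes to at most $1/\varepsilon-1=\psi$. Hence $\sum_{\rm slow}A_t^{-2}\le32L\psi$.

Let $s$ be the number of slow rounds. Hölder's inequality and (A.3) yield

$$
s\le\Big(\sum_{\rm slow}A_t\Big)^{2/3}\Big(\sum_{\rm slow}A_t^{-2}\Big)^{1/3}\le4L(\psi B)^{1/3},
$$

$$
s\le\Big(\sum_{\rm slow}A_t^2\Big)^{1/2}\Big(\sum_{\rm slow}A_t^{-2}\Big)^{1/2}\le6L^{3/2}(\psi\kappa)^{1/2}.
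$$

We add the fast rounds and use $B\ge1$ and $\kappa\ge1$. It follows that $R-L$ is at most each of the three terms in the minimum in (6). ∎

### SA-5. Proof of Corollary 1

Take $\varepsilon=(1-\alpha)/(1+\alpha)$, so that $\psi=2\omega$, and let $R$ be the smallest integer satisfying (6). Then $R=O(L^{3/2}(1+\rho))$. Since $m\ge k/(\lambda\varepsilon)$, Lemma 1 and Theorem 2 give

$$
v(\hat S)\ge u(P_R)\ge(1-\varepsilon)\frac{\lambda m}{\lambda m+k}\,v(O)\ge\frac{1-\varepsilon}{1+\varepsilon}\,v(O)=\alpha v(O).
$$

The communication bound follows from Theorem 1, because $1/\varepsilon\le m$ and $R\le3Lk\le3Lm$. ∎

### SA-6. Proof of Corollary 2

Write $k=m_1+\dots+m_J$ with integers $1\le m_j\le2k/J$. Let $O$ be an optimal set of at most $k$ variables, and let $S$ be the set selected before stage $j$.

Replace $Y$ by $(I-\Pi_S)Y$. Replace each $x_i$ with $i\notin S$ by $(I-\Pi_S)x_i$, rescaled to unit length. These vectors are nonzero by the eigenvalue assumption. They can be computed locally, because $S$ has been posted. In the new problem, a set $T$ explains $v(S\cup T)-v(S)$.

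For any coefficients $c$ on $O\setminus S$,

$$
\Big\|(I-\Pi_S)\sum_{i\in O\setminus S}c_ix_i\Big\|^2=\min_{c'}\Big\|\sum_{i\in O\setminus S}c_ix_i+\sum_{i\in S}c_i'x_i\Big\|^2\ge\lambda\|c\|^2 .
$$

The rescaling factors are at least one, so the lower bound survives them. Thus $O\setminus S$ is a $(k,\lambda,k/\lambda)$-benchmark in the new problem. It explains at least $v(O)-v(S)$.

Run Algorithm 1 with $m=m_j$ and $\varepsilon=1/J$, and add its output to $S$. Here $\psi B\le Jm_j\le2k$, so $O(Lk^{1/3})$ rounds suffice. If the gap $v(O)-v(S)$ is positive, the stage removes at least the fraction

$$
\Big(1-\frac1J\Big)\frac{\lambda m_j}{k+\lambda m_j}\ge\Big(1-\frac3J\Big)\frac{\lambda m_j}{k}
$$

of it. After all the stages, the gap is at most $e^{-(1-3/J)\lambda}v(O)$. The claimed guarantee follows from the concavity of $1-e^{-x}$. Summing Theorem 1 over the stages gives the communication bound. ∎

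### SA-7. Proof of Lemma 3

**Part I: the parameters.** By (7), $N+1\le4R\le\rho/56$. Hence $b\ge1$, and $b$ is at least half of the minimum that defines it. By (1),

$$
N\tau\le\max\Big\{\frac{8\lambda(N+1)^3}{k},\ \frac{48(N+1)^2}{\kappa}\Big\}\le\frac{\omega}{64}. \tag{A.4}
$$

In Design I, this gives $N\tau\le\alpha/8$. Thus $\mu\le1$ in both designs, and every raw variable has squared norm in $[1,3]$. We also have $|O|=(N+1)b\le k$. The links give $b(1+Nw)\le n$ variables in total.

**Part II: the raw variables.** Take coefficients $c$ on $O$, and let $s_t$ be their sum in layer $t$. The tags in $O$ are distinct, so the corresponding linear combination has squared norm

$$
4\lambda\|c\|^2+\mu^2s_0^2+\sum_{t=1}^N(s_t-s_{t-1})^2 .
$$

Since $\sum_ts_t^2\le b\|c\|^2$, the raw Gram matrix of $O$ has its eigenvalues in $[4\lambda,5b]$. In Design I, every variable has a coordinate of its own, and the full raw Gram matrix has smallest eigenvalue at least $4\lambda$.

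Let $D(S)=1-v(S)/\|Y\|^2$ be the unexplained fraction for the raw data. Summing the variables of $O$ and dividing by $b$ gives

$$
\mu e_0+\frac{2\sqrt\lambda}{b}\sum_{\text{tags }f\text{ of }O}f,
$$

a vector of squared norm $\mu^2+\tau$. Therefore $D(O)\le1/2$ in Design I, and $D(O)=0$ in Design II.

Now consider

$$
\xi=\mu^{-1}e_0+\sum_{t=1}^Ne_{t,a_t}.
$$

Because the $\pi_t$ are permutations, no link outside the chain involves any $e_{t,a_t}$. It follows that $\xi$ is orthogonal to every raw variable except those from $\phi_{N,a_N}$. If $S$ contains none of the latter, then $D(S)\ge\langle Y,\xi\rangle^2/(\|Y\|^2\|\xi\|^2)$. In Design I, this gives

$$
D(S)\ge\frac1{1+N\tau}\ge1-\frac\alpha8 .
$$

In Design II, (A.4) and $1-\alpha<1/8$ imply $1+N\tau\le\frac{9}{64(1-\alpha)}$. Hence

$$
D(S)\ge\frac1{2(1+N\tau)}>3(1-\alpha).
$$

**Part III: reducing the dimension.** We use the existence of restricted isometries (Foucart and Rauhut, 2013, Theorem 9.2, after rescaling). For $\zeta\in(0,1)$ and $s\ge1$, there is a linear map $\Gamma:\mathbb R^{n'}\to\mathbb R^d$ with $d=O(\zeta^{-2}s\log n')$ such that

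$$
(1-\zeta)\|x\|^2\le\|\Gamma x\|^2\le\|x\|^2
$$

for every $x$ with at most $s$ nonzero coordinates. Our raw data use $n'\le2n+1$ coordinates. Take $s=6m$ and $\zeta=\alpha/8$. The map does not depend on $a_1$ or on the permutations.

A raw variable has at most three nonzero coordinates, and the response has at most $k+1$. The inequality thus applies to every combination of at most $2m$ variables. It also applies to every residual of the response on at most $m$ variables.

After the map, the variables have squared norms in $[7/8,3]$. After rescaling them to unit length, the eigenvalues for $O$ lie in

$$
\Big[\tfrac78\cdot\tfrac{4\lambda}{3},\ \tfrac87\cdot5b\Big]\subseteq[\lambda,\kappa\lambda].
$$

This proves (i), and the same lower estimate proves (iii).

For sets of size at most $m$, the new unexplained fraction $D'$ satisfies $(1-\zeta)D\le D'\le D/(1-\zeta)$. Suppose that $|S|\le m$ and that $S$ omits the last link. In Design I,

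$$
1-D'(O)\ge\frac37,\qquad 1-D'(S)\le1-\Big(1-\frac\alpha8\Big)^2\le\frac\alpha4<\frac{3\alpha}7 .
$$

In Design II, $D'(O)=0$ and $D'(S)>1-\alpha$. In both cases $v(S)<\alpha v(O)$, which proves (ii). ∎

### SA-8. Proof of Lemma 4

**Part I: an entropy inequality.** Carlen et al. (2006) prove that the permanent of a $w\times w$ matrix is, in absolute value, at most $w!\,w^{-w/2}$ times the product of the Euclidean norms of its rows.

Let $\chi$ be a distribution on permutations of $[w]$, and let $\chi_a$ be the law of $\pi(a)$ under $\chi$. Write $\mathrm{KL}(\cdot)$ for relative entropy to the appropriate uniform distribution. The matrix $F_{a,a'}=\sqrt{w\chi_a(a')}$ has rows of norm $\sqrt w$, so its permanent is at most $w!$. By Jensen's inequality,

$$
\frac12\sum_a\mathrm{KL}(\chi_a)-\mathrm{KL}(\chi)=\mathbb E_{\pi\sim\chi}\ln\frac{\prod_aF_{a,\pi(a)}}{w!\,\chi(\pi)}\le\ln\frac{\operatorname{per}F}{w!}\le0 . \tag{A.5}
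$$

**Part II: following the path.** For $1\le t\le N-1$, let $H_t$ consist of the first $t$ messages and the positions $a_1,\dots,a_t$. Let $\delta_t$ be the expected total variation distance between the law of $a_{t+1}$ given $H_t$ and the uniform law. Bob speaks first and does not hold $\pi_1$, so $\delta_1=0$.

The holder of $\pi_t$ sends message $t+1$. Given $H_t$, that message and $a_{t+1}$ are both functions of this party's input. By induction, each value of $H_t$ describes a product set of inputs. The two inputs are therefore independent given $H_t$.

Let $t\le N-2$. The permutation $\pi_{t+1}$ belongs to the other party, so its law given $H_{t+1}$ equals its law given $H_t$. Let $\theta(a,H_t)\in[0,1]$ be the total variation distance from uniform of $\pi_{t+1}(a)$ given $H_t$. Then

$$
\delta_{t+1}=\mathbb E\,\theta(a_{t+1},H_t)\le\delta_t+\mathbb E\,\frac1w\sum_a\theta(a,H_t).
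$$

Pinsker's inequality, Jensen's inequality, and (A.5) bound the last term by $\sqrt{I(\pi_{t+1};H_t)/w}$, where $I$ is mutual information in nats. This information is at most the entropy of $H_t$, which is at most $C+N\log_2w$. Consequently,

$$
\delta_{N-1}\le N\sqrt{(C+N\log_2w)/w}.
$$

The list is determined by $H_{N-1}$, so it contains $a_N$ with probability at most $m/w+\delta_{N-1}$. ∎

### SA-9. Proof of Theorem 3

Fix $a_1$, and draw the permutations independently and uniformly. Give the variables of layer $t$, for $1\le t<N$, to the holder of $\pi_t$. The remaining variables and the response are known to both parties. Give those variables to Bob. By averaging, we may fix the random bits of the procedure while keeping the success probability at least $2/3$.

A distributed round is simulated by one message from Bob and one from Alice. For a stream, place Bob's variables before Alice's. A pass is then simulated by two messages containing the memory state. In either case there are $2R=N-1$ messages, and the transcript determines $\hat S$.

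By Lemma 3(ii), success implies that $a_N$ is among the at most $m$ positions represented in $\hat S$ in layer $N$. For $n\ge Km^5$ and $K$ large,

$$
w\ge\frac n{2k},\qquad \frac mw\le\frac16,\qquad k\log_2n\le\frac{n}{16k^3}.
$$

As $N\le k$, Lemma 4 shows that the transcript length $C$ satisfies

$$
C\ge\frac{w}{4N^2}-N\log_2w\ge\frac{n}{16k^3}.
$$

This proves (i). A streaming procedure with $s$ bits of memory gives $C\le2Rs\le ks$, which proves (ii). ∎

### SA-10. Proof of Theorem 4

Draw $a_1$ and the permutations independently and uniformly, and allocate the indices of the variables at random. For the analysis only, give each machine to Alice or Bob by an independent fair coin. As before, Alice is responsible for the odd layers and Bob for the even layers.

For $1\le t<N$, call the position $(t,a)$ *sorted* if all $b$ variables of $\phi_{t,a}$ lie on machines of the party responsible for layer $t$. This property depends only on the allocation and the coins. Let $W\subseteq[w]$ contain the starting points whose paths visit only sorted positions in layers $1,\dots,N-1$.

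The variables of $O$ lie on distinct machines except with probability at most $k^2/(2M)\le1/6$. When they do, the coins put $a_1$ in $W$ with probability $2^{-(N-1)b}\ge2^{-k}$. The procedure does not see the coins. Therefore

$$
\Pr[\text{success and }a_1\in W]\ge2^{-k}\Big(\frac23-\frac16\Big)=2^{-k-1}.
$$

Put $w_0=2^{-k-2}w$. Since $a_1$ is independent of $W$, the event that $a_1\in W$ and $|W|<w_0$ has probability at most $2^{-k-2}$. It follows that

$$
\Pr[\text{success},\ a_1\in W,\ |W|\ge w_0]\ge2^{-k-2}. \tag{A.6}
$$

Now condition on the allocation, the coins, the random bits of the procedure, $a_1$, $W$, and all paths that start outside $W$. By (A.6), some such condition has $a_1\in W$, $|W|\ge w_0$, and conditional success probability at least $2^{-k-2}$.

Under this condition, each layer has a known set of $|W|$ positions not used by the revealed paths. In layers $1,\dots,N-1$, all these positions are sorted. Hence every sequence of bijections between consecutive remaining sets is consistent with the condition. The restricted permutations are thus independent and uniform.

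A variable that depends on an unrevealed bijection lies on a machine of the party responsible for its layer. All other variables are known to both parties. Alice and Bob can therefore simulate their own machines, using two messages per round. Let $C$ be the communication of the procedure. Lemma 3(ii) and Lemma 4, applied with width $|W|$, give

$$
2^{-k-2}\le\frac m{w_0}+N\sqrt{\frac{C+N\log_2w}{w_0}} .
$$

For large $n$, the first term is at most $2^{-k-3}$. Using $N\le k$ and $w\ge n/(2k)$, we obtain

$$
C\ge2^{-3k-9}k^{-3}n-k\log_2n\ge2^{-3k-10}k^{-3}n
$$

once $n$ is sufficiently large. ∎
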